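# Topology of weak sharp efficient sets in smooth multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** By combining the Fermat rule for weak sharp efficient solutions with the theory of vector bundles, we determine which subsets of $\mathbb R^n$ are level sets consisting of such solutions for an unconstrained problem with $m$ smooth objectives. They are the closed submanifolds whose normal bundle is spanned by $m-1$ sections. Every closed submanifold occurs with $n+1$ objectives, and a compact connected one occurs with $n$ objectives if and only if its Euler characteristic is even. If $n\ge 2d+q+2$, a closed connected submanifold of dimension $d$ and stable span $s$ occurs with $m$ objectives, $p$ inequalities and $q$ equalities satisfying the Mangasarian–Fromovitz constraint qualification if and only if $m+p+q\ge n+1-s$. For unconstrained $C^2$ problems, we also show that if such a level set is compact and connected and has a nontrivial normal bundle, then the sharpness modulus must degenerate along nearby local efficient solutions.

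**Keywords** Multiobjective optimization · Weak sharp efficiency · Normal bundle · Stable span · Euler characteristic

## 1 Introduction

We study the multiobjective optimization problem

$$\text{(MOP)}\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ i\in\mathcal I,\quad h_j(x)=0,\ j\in\mathcal J,$$

where $f=(f_1,\dots,f_m)$, $\mathcal I=\{1,\dots,p\}$, $\mathcal J=\{1,\dots,q\}$, and all functions are locally Lipschitz on $\mathbb R^n$. We call $(m,p,q)$ the *type* of the problem, with $m\ge1$ and $p,q\ge0$, and write $S$ for the feasible set. Inequalities between vectors are componentwise. A point $\hat x\in S$ is a *local efficient solution* if no $x\in S$ near $\hat x$ satisfies $f(x)\le f(\hat x)$ and $f(x)\ne f(\hat x)$. It is a *local sharp efficient solution* [1] if, for some $\eta>0$,

$$\max_k\{f_k(x)-f_k(\hat x)\}\ge\eta\|x-\hat x\|\quad\text{for all }x\in S\text{ near }\hat x .$$

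Such a point is isolated in its level set. Following the weak sharp minima of Burke and Ferris [2], Zhu [3] studied a notion free of this restriction; see also [4,5].

**Definition 1.1** [3] Let $\hat x\in S$ and $\widetilde S=S\cap f^{-1}(f(\hat x))$. Then $\hat x$ is a *local weak sharp efficient solution* with constant $\eta>0$ if

$$\max_k\{f_k(x)-f_k(\hat x)\}\ge\eta\, d(x,\widetilde S)$$

for all $x\in S$ near $\hat x$. It is a *global* one if the inequality holds on all of $S$.

**Definition 1.2** A nonempty set $Z=S\cap f^{-1}(y)$ is a *weak sharp efficient set* of (MOP) if all its points are local weak sharp efficient solutions. It is *global* if they are global weak sharp efficient solutions.

Much is known about when a given problem has weak sharp solutions, in this or a related sense. Zhu [3] proved a Fermat rule and a converse under convexity. Bianchi, Kassay and Pini [6] gave sufficient conditions based on subregularity. Hu, Yang and Zheng [7] treated a uniform notion for piecewise linear problems, and Jiao, Lee and Pham [8] treated semialgebraic problems.

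We ask the inverse question. Definition 1.1 is meant to admit non-isolated solutions, but in both examples of [3] the set $\widetilde S$ is a segment and equals the whole feasible set. *Which sets can be weak sharp efficient sets, and how many objectives does a given set require?*

With Lipschitz data, every nonempty closed set $Z$ occurs for the single objective $d(\cdot,Z)$. For smooth unconstrained problems, two local restrictions follow from earlier work. First, Behling and Iusem [9] proved that the solution set of a $C^1$ system of equations with a local error bound is a manifold. Second, if this manifold has dimension $d$, the gradients of the objectives must positively span its normal space, which requires $m\ge n-d+1$ [10].

We show that this local count is in general too small, and we find the exact one.

- Without constraints, the least number of smooth objectives is one more than the least number of sections spanning the normal bundle (Theorem 3.3). It is at most $n+1$. For compact connected $Z$, it equals $n+1$ exactly when the Euler characteristic is odd (Corollary 3.1). In $\mathbb R^5$, for example, a two-sphere needs four objectives, a Klein bottle five, and a projective plane six, as many as a single point.
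- Constraints satisfying the constraint qualification of [3] cannot lower the total number of smooth functions needed for a submanifold, and neither can piecewise smooth data (Theorem 3.2). For connected submanifolds of large codimension, we determine all possible types $(m,p,q)$ (Theorem 3.4). This includes scalar weak sharp minima.
- Near a compact connected weak sharp efficient set of an unconstrained $C^2$ problem, there are two alternatives (Theorem 3.5). Either the objectives factor through a problem with a sharp efficient solution, or the sharpness modulus tends to zero at least linearly along some sequence of local efficient solutions. A nontrivial normal bundle forces the second.

The closest realization theorem we know in optimization is due to Boumal, Criscitiello and Rebjock [11]. It identifies the minimizer sets of smooth globally Polyak–Łojasiewicz functions on Euclidean spaces, up to diffeomorphism, with the contractible manifolds. There the growth is quadratic and there is only one objective. The link between defining equations and normal bundles is classical in geometry; see [12] for ideals and [13] for fibres of submersions. The topological facts we use are also classical. To our knowledge, the exact counts and the dichotomy above are new.

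Section 2 collects the tools from variational analysis and topology. Section 3 contains the results and their proofs, and closes with an example.

## 2 Preliminaries

We use Euclidean norms and the induced operator norms. The symbols $\partial$ and $\widehat N$ denote the Mordukhovich subdifferential and the Fréchet normal cone. For $z\in S$, put $\mathcal I(z)=\{i\in\mathcal I\mid g_i(z)=0\}$.

The constraint qualification (CQ) of [3] holds at $z\in S$ if the inclusion

$$0\in\sum_{i\in\mathcal I(z)}\mu_i\partial g_i(z)+\sum_{j\in\mathcal J}\gamma_j\big(\partial h_j(z)\cup\partial(-h_j)(z)\big),\qquad \mu_i,\gamma_j\ge0,$$

forces all $\mu_i$ and $\gamma_j$ to vanish. For $C^1$ data this is the Mangasarian–Fromovitz constraint qualification. We use the following case of Zhu's Fermat rule.

**Theorem 2.1** [3, Theorem 3.1] *Let $Z$ be a weak sharp efficient set of* (MOP)*, and let* (CQ) *hold on $Z$. For each $z\in Z$ there is $\eta>0$ such that every $x^*\in\widehat N(Z,z)$ with $\|x^*\|\le\eta$ satisfies*

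$$x^*\in\sum_{k=1}^m\lambda_k\partial f_k(z)+\sum_{i\in\mathcal I(z)}\mu_i\partial g_i(z)+\sum_{j\in\mathcal J}\gamma_j\big(\partial h_j(z)\cup\partial(-h_j)(z)\big)\tag{2.1}$$

*for some $\lambda_k,\mu_i,\gamma_j\ge0$ with $\sum_k\lambda_k=1$.*

A continuous function $\varphi$ is a *continuous selection* of the *pieces* $\varphi_1,\dots,\varphi_t\in C^1(\mathbb R^n)$ if $\varphi(x)\in\{\varphi_1(x),\dots,\varphi_t(x)\}$ for all $x$. Finite maxima and minima are examples. Such a function is locally Lipschitz, and [14, Chapter 4]

$$\partial\varphi(x)\subset\operatorname{conv}\{\nabla\varphi_1(x),\dots,\nabla\varphi_t(x)\}.\tag{2.2}$$

Submanifolds are nonempty, embedded, at least $C^1$ and without boundary. Their components may have different dimensions, and "closed" means closed as a subset of $\mathbb R^n$. Unless stated otherwise, $r\in\{1,2,\dots,\infty\}$.

We write $TZ$ and $NZ$ for the tangent and normal bundles of a submanifold $Z$, so that $\widehat N(Z,z)=N_zZ$. A *normal field* is a continuous section of $NZ$. Define

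$$\kappa(Z):=\min\{k\mid \text{some }k\text{ normal fields span }N_zZ\text{ at every }z\in Z\}.$$

Projecting the coordinate vectors onto $N_zZ$ shows that $\kappa(Z)\le n$.

Let $\varepsilon^k$ be the trivial bundle of rank $k$. A bundle $E$ is spanned by $k$ sections if and only if $E\oplus E'\cong\varepsilon^k$ for some bundle $E'$. Two bundles are *stably isomorphic* if they become isomorphic after adding trivial bundles, possibly of different ranks.

For a connected manifold $Z$ of dimension $d$, the *stable span* $s(Z)\in\{0,\dots,d\}$ is defined by

$$d-s(Z)=\text{the least rank of a bundle stably isomorphic to }TZ.$$

We write $\chi$ for the Euler characteristic and $w_j$ for the Stiefel–Whitney classes. These classes are invariant under stable isomorphism and vanish in degrees above the rank.

**Theorem 2.2** *Let $Z$ be a connected manifold of dimension $d$.*

(i) [15, Chapter 9] *Every bundle of rank greater than $d$ over $Z$ has a nowhere zero section. Stably isomorphic bundles of the same rank greater than $d$ are isomorphic.*

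(ii) [16, Chapter 5] *If $Z$ is noncompact, or if $d$ is odd, then $Z$ has a nowhere zero tangent field.*

(iii) [17, Corollary 11.12] *If $Z$ is compact, then $w_d(TZ)=0$ if and only if $\chi(Z)$ is even.*

(iv) [17, §12] *If $d\ge2$ is even, a bundle of rank $d+1$ over $Z$ with $w_d=0$ has two pointwise independent sections.*

(v) [18] *If $Z$ is a closed hypersurface of $\mathbb R^n$, then $NZ$ is trivial.*

## 3 Main results

We first describe the local structure of weak sharp efficient sets. We then prove a lower bound on the number of functions, construct problems attaining it, and finally study the neighbouring efficient solutions.

The following lemma uses a standard sequential argument; compare [19].

**Lemma 3.1** *Let $Z$ be a closed set which is a submanifold near $z\in Z$. Let $F_k,g_i,h_j$ be $C^1$ functions vanishing on $Z$, and let $\eta>0$. Suppose that $\max_k\langle\nabla F_k(z),v\rangle>\eta$ for every unit vector $v\in N_zZ$ satisfying*

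$$\langle\nabla g_i(z),v\rangle\le0\ \ (i\in\mathcal I),\qquad\langle\nabla h_j(z),v\rangle=0\ \ (j\in\mathcal J).\tag{3.1}$$

*Then $\max_kF_k(x)\ge\eta\,d(x,Z)$ for all $x\in S$ near $z$.*

*Proof* Suppose the inequality fails along a sequence $x_l\to z$ in $S$. Then $x_l\notin Z$. Let $z_l$ be a point of $Z$ nearest to $x_l$. The unit vectors $(x_l-z_l)/\|x_l-z_l\|$ lie in $N_{z_l}Z$, so a subsequence converges to a unit vector $v\in N_zZ$. The mean value theorem on $[z_l,x_l]$ gives (3.1) and $\langle\nabla F_k(z),v\rangle\le\eta$ for all $k$. This is a contradiction. □

By compactness, a suitable $\eta$ exists whenever the maximum is positive for all the unit vectors in question.

The manifold assertion in the next theorem is essentially that of Behling and Iusem [9]. We include a proof because we also need the estimate (3.2).

**Theorem 3.1** *Let $p=0$, let $f$ and $h=(h_1,\dots,h_q)$ be $C^r$, and let* (CQ) *hold at $\hat x\in S$. Put $K=\ker Df(\hat x)\cap\ker Dh(\hat x)$. If $\hat x$ is a local weak sharp efficient solution with constant $\eta$, then $\widetilde S$ is a $C^r$ submanifold near $\hat x$ with tangent space $K$ at $\hat x$, and*

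$$\max_k\langle\nabla f_k(\hat x),v\rangle\ge\eta\|v\|,\qquad\forall v\in K^\perp\cap\ker Dh(\hat x).\tag{3.2}$$

*Proof* We may assume $f(\hat x)=0$. By (CQ), the vectors $\nabla h_j(\hat x)$ are independent. Complete them to a basis of $K^\perp$ by vectors $\nabla f_k(\hat x)$, $k\in\mathcal K_0$, and put

$$M=\{x\mid h(x)=0,\ f_k(x)=0\text{ for }k\in\mathcal K_0\}.$$

Then $\widetilde S\subset M\subset S$. Near $\hat x$, the set $M$ is a $C^r$ graph $\xi(u)=\hat x+u+w(u)$, where $u\in K$, $w(u)\in K^\perp$, $w(0)=0$ and $Dw(0)=0$.

The map $G=f\circ\xi$ satisfies $DG(0)=0$, so it is Lipschitz with constant $\eta/2$ near $0$. For small $u$, a point of $\widetilde S$ nearest to $\xi(u)$ has the form $\xi(a)$ with $a$ small. Hence

$$\eta\|u-a\|\le\eta\|\xi(u)-\xi(a)\|\le\|G(u)\|=\|G(u)-G(a)\|\le\tfrac\eta2\|u-a\|.$$

Thus $u=a$, and $\widetilde S=M$ near $\hat x$.

For $v\in K^\perp\cap\ker Dh(\hat x)$, there is a curve $x(t)=\hat x+tv+o(t)$ in $S$. It satisfies $d(x(t),\widetilde S)=t\|v\|+o(t)$ as $t\downarrow0$. Inserting it in Definition 1.1 and dividing by $t$ gives (3.2). □

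With inequality constraints, a weak sharp efficient set may have a boundary or corners. The following lower bound applies to any open part of it that is a manifold.

**Theorem 3.2** *Let each objective and constraint be a continuous selection of $C^1$ pieces, and let $\ell$ be the sum of their numbers of pieces. Let $Z$ be a weak sharp efficient set on which* (CQ) *holds. If a relatively open subset $Z'$ of $Z$ is a submanifold, then*

$$\ell\ge\kappa(Z')+1 .$$

*In particular, $m+p+q\ge\kappa(Z')+1$ for $C^1$ data.*

*Proof* Fix one piece $\varphi_0$ of one objective. Consider the following $\ell-1$ continuous vector fields:

- $\nabla\varphi-\nabla\varphi_0$, for each remaining piece $\varphi$ of an objective;
- $\nabla\varphi$, for each piece $\varphi$ of a constraint.

Let $W_z$ be their span at $z\in Z'$. By (2.2) and $\sum_k\lambda_k=1$, the right-hand side of (2.1) always lies in the affine subspace $\nabla\varphi_0(z)+W_z$.

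By Theorem 2.1, this affine subspace contains a ball of $N_zZ'$ centred at the origin. It therefore equals $W_z$ and contains $N_zZ'$. The orthogonal projections of the $\ell-1$ fields onto $NZ'$ thus span every normal space. □

To attain the bound, we build a problem from prescribed normal fields.

**Lemma 3.2** *Let $Z$ be a closed $C^r$ submanifold. Let $a_1,\dots,a_m$, $b_1,\dots,b_p$, $e_1,\dots,e_q$ be normal fields such that, at every point of $Z$,*

(i) *together they span the normal space;*

(ii) $\sum_ka_k+\sum_ib_i=0$*;*

(iii) *if $\sum_i\mu_ib_i+\sum_j\gamma_je_j=0$ with $\mu\in\mathbb R^p_+$ and $\gamma\in\mathbb R^q$, then $\mu=0$ and $\gamma=0$.*

*Then $Z$ is a global weak sharp efficient set of a $C^r$ problem of type $(m,p,q)$ satisfying* (CQ) *on $Z$.*

*Proof* *Step 1: approximation by gradients.* Let $\nu$ be a normal field and $\delta$ a positive continuous function on $Z$. We claim that some $F\in C^r(\mathbb R^n)$ vanishes on $Z$ and satisfies $\|\nabla F-\nu\|<\delta$ there.

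For $z\in Z$, a linear combination $F_z$ of local defining functions of $Z$ satisfies $\nabla F_z(z)=\nu(z)$. On a small open neighbourhood $U_z$ of $z$, we then have $\|\nabla F_z-\nu\|<\delta$ along $Z$. Glue the functions $F_z$, and the zero function on $\mathbb R^n\setminus Z$, by a smooth partition of unity. Since each $F_z$ vanishes on $Z\cap U_z$, the gradient of the result along $Z$ is a convex combination of the $\nabla F_z$. This proves the claim.

*Step 2: local growth.* Conditions (i) and (iii) persist under small perturbations within the normal spaces, locally uniformly on $Z$. Apply Step 1 to $a_2,\dots,a_m$, to the $b_i$ and to the $e_j$, obtaining functions $F_2,\dots,F_m$, $g_i$ and $h_j$. Set

$$F_1=-\sum_{k\ge2}F_k-\sum_ig_i .\tag{3.3}$$

If the function $\delta$ is small enough, the gradients of all these functions are normal fields satisfying (i)–(iii). Let $S$ be the set defined by the $g_i$ and $h_j$. Then $Z\subset S$, and (iii) is (CQ).

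Suppose $v\in N_zZ$ satisfies (3.1) and $\langle\nabla F_k(z),v\rangle\le0$ for all $k$. By (ii), all these inner products vanish, so $v=0$ by (i). Put $\phi=\max_kF_k$. By Lemma 3.1, for each $z\in Z$ there is $\eta_z>0$ with

$$\phi(x)\ge\eta_z\,d(x,Z)\quad\text{for all }x\in S\text{ near }z.\tag{3.4}$$

*Step 3: global growth.* By (3.3), $\sum_kF_k\ge0$ on $S$, so $\phi\ge0$ on $S$. Choose a $C^\infty$ function $\psi\ge0$ whose zero set is $Z$, and define

$$R(x)=\frac{d(x,Z)}{\phi(x)+\psi(x)},\qquad x\in S\setminus Z .$$

By (3.4) and continuity, every point of $\mathbb R^n$ has a neighbourhood on which $R$ is bounded. A partition of unity therefore gives a positive function $\theta\in C^\infty(\mathbb R^n)$ with $\theta\ge R$ on $S\setminus Z$.

Put $f_k=\theta\cdot(F_k+\psi)$. Then $f=0$ on $Z$ and $\max_kf_k\ge d(\cdot,Z)$ on $S$. Hence $S\cap f^{-1}(0)=Z$, and $Z$ is a global weak sharp efficient set. □

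**Remark 3.1** Suppose $Z$ is compact and is the common zero set of polynomials $P_1,\dots,P_t$ whose gradients span $NZ$. Then the data in Lemma 3.2 can be chosen polynomial.

In Step 1, write $\nu=\sum_lc_l\nabla P_l$ with continuous $c_l$, approximate the $c_l$ uniformly on $Z$ by polynomials $\tilde c_l$, and take $F=\sum_l\tilde c_lP_l$. In Step 3, take $\psi=\sum_lP_l^2$. Then $R$ is semialgebraic and bounded on bounded sets, so it is dominated by $\theta=C(1+\|x\|^2)^N$ for suitable $C$ and $N$.

We can now answer the question of Sect. 1 for unconstrained problems.

**Theorem 3.3** *For a nonempty set $Z\subset\mathbb R^n$, the following are equivalent:*

(a) *$Z$ is a weak sharp efficient set of an unconstrained problem with $m$ objectives of class $C^r$;*

(b) *$Z$ is a global weak sharp efficient set of such a problem;*

(c) *$Z$ is a closed $C^r$ submanifold and $m\ge\kappa(Z)+1$.*

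*Proof* Clearly (b) implies (a). Theorems 3.1 and 3.2 show that (a) implies (c). Under (c), choose normal fields $a_1,\dots,a_{m-1}$ spanning $NZ$ and put $a_m=-\sum_{k<m}a_k$. Lemma 3.2 with $p=q=0$ gives (b). □

The next lemma relates $\kappa(Z)$ to the intrinsic topology of $Z$.

**Lemma 3.3** *Let $Z\subset\mathbb R^n$ be a closed connected submanifold of dimension $d$. Then*

$$n-s(Z)\le\kappa(Z)\le\max\{n-s(Z),\,d+1\}.\tag{3.5}$$

*Moreover, $\kappa(Z)=n$ if and only if $Z$ is compact and $\chi(Z)$ is odd.*

*Proof* Write $s=s(Z)$ and $c=n-d$. Suppose $NZ\oplus E\cong\varepsilon^k$. Since $TZ\oplus NZ=\varepsilon^n$, we get $E\oplus\varepsilon^n\cong TZ\oplus\varepsilon^k$. Hence $k-c\ge d-s$, which is the lower bound.

Now let $k=\max\{n-s,d+1\}$. Since $k-c\ge d-s$, some bundle $E$ of rank $k-c$ is stably isomorphic to $TZ$. Then $NZ\oplus E$ is stably trivial of rank $k>d$, so it is trivial by Theorem 2.2(i). This is the upper bound.

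If $Z$ is compact and $\chi(Z)$ is odd, then $w_d(TZ)\ne0$. Thus $s=0$ and $\kappa(Z)=n$.

Otherwise $d\ge1$, and $s\ge1$. Indeed, if $Z$ is noncompact or $d$ is odd, this follows from Theorem 2.2(ii). In the remaining case it follows from Theorem 2.2(iii) and (iv), applied to $TZ\oplus\varepsilon^1$.

If $c\ge2$, then (3.5) now gives $\kappa(Z)\le n-1$. If $c\le1$, then $NZ$ is trivial, by Theorem 2.2(v) when $c=1$. In that case $\kappa(Z)=c\le n-1$. □

Normal fields can be chosen separately on each component, so $\kappa(Z)$ is the maximum of its values on the components. Theorem 3.3 and Lemma 3.3 therefore give the following.

**Corollary 3.1** *Let $Z\subset\mathbb R^n$ be a closed $C^r$ submanifold. Let $m(Z)$ be the least number of $C^r$ objectives of an unconstrained problem having $Z$ as a weak sharp efficient set.*

(i) *We have $m(Z)\le n+1$, with equality if and only if $Z$ has a compact component of odd Euler characteristic.*

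(ii) *If $Z$ is connected of dimension $d$ and $n\ge2d+1$, then $m(Z)=n+1-s(Z)$.*

**Remark 3.2** A point has Euler characteristic one, so (i) extends the classical fact that a sharp efficient solution of a smooth unconstrained problem needs $n+1$ objectives.

Some restriction on $n$ is necessary in (ii). Haefliger [20] found an embedding of $S^{11}$ in $\mathbb R^{17}$ with nontrivial normal bundle. By Theorem 3.3 it needs at least eight objectives, while the round sphere needs seven.

We now turn to constrained problems.

**Theorem 3.4** *Let $Z\subset\mathbb R^n$ be a closed connected $C^r$ submanifold of dimension $d<n$. Call $(m,p,q)$ admissible if $Z$ is a weak sharp efficient set of a $C^r$ problem of this type satisfying* (CQ) *on $Z$.*

(i) *If $n\ge2d+q+2$, then $(m,p,q)$ is admissible if and only if*

$$m+p+q\ge n+1-s(Z).\tag{3.6}$$

(ii) *If $Z$ has a nowhere zero normal field, then $(1,n+1,0)$ is admissible. If it has none, then every admissible type has $m\ge n-d+1$.*

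*In both existence statements, the problem can be chosen so that $Z$ is a global weak sharp efficient set.*

*Proof* Put $c=n-d$.

(i) Necessity follows from Theorem 3.2 and (3.5). Conversely, assume (3.6). Since $c\ge d+q+2$, repeated use of Theorem 2.2(i) gives orthonormal normal fields $e_0,e_1,\dots,e_q$. Their orthogonal complement $N'$ in $NZ$ has rank $c'=c-q-1>d$.

Put $t=m+p-2$. Then (3.6) reads $t-c'\ge d-s(Z)$, so some bundle $E$ of rank $t-c'$ is stably isomorphic to $TZ$. The bundle $N'\oplus E$ is stably trivial of rank $t>d$, hence trivial. Thus $N'$ is spanned by $t$ fields $\nu_1,\dots,\nu_t$.

Let $\nu_0=-\sum_{l\ge1}\nu_l$ and $a_1=(t+1)e_0$. Label the $t+1=m+p-1$ fields

$$\nu_0-e_0,\ \dots,\ \nu_t-e_0$$

as $a_2,\dots,a_m,b_1,\dots,b_p$. Together with $a_1$ and $e_1,\dots,e_q$, they satisfy conditions (i) and (ii) of Lemma 3.2. In condition (iii), taking the inner product with $e_0$ gives $\sum_i\mu_i=0$. Hence $\mu=0$, and then $\gamma=0$. So Lemma 3.2 applies.

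(ii) Let $e_0$ be a unit normal field. Its orthogonal complement in $NZ$ is spanned by the projections of the $n$ coordinate vectors. The construction above, with $t=n$, $m=1$ and $q=0$, gives the type $(1,n+1,0)$.

Now let $(m,p,q)$ be admissible with $m\le c$. We construct a nowhere zero normal field. If $q\ge1$, then $\nabla h_1$ is one, by (CQ).

Suppose $q=0$. Then $\mathcal I(z)\ne\varnothing$ for every $z\in Z$. Otherwise Theorem 2.1 would place a $c$-dimensional ball in the convex hull of $m\le c$ points.

For $i\in\mathcal I(z)$, the point $z$ maximizes $g_i$ on $Z$, so $\nabla g_i(z)\in N_zZ$. By (CQ) and Gordan's theorem, some $v_z\in N_zZ$ satisfies

$$\langle\nabla g_i(z),v_z\rangle<0,\qquad\forall i\in\mathcal I(z).$$

For $z'\in Z$ near $z$ we have $\mathcal I(z')\subset\mathcal I(z)$, so the projection of $v_z$ onto $N_{z'}Z$ has the same property at $z'$. The property is preserved by convex combinations. A partition of unity therefore gives a normal field having it everywhere. This field never vanishes, because some constraint is always active. □

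**Remark 3.3** Every smoothly embedded projective plane in $\mathbb R^4$ has normal Euler number $\pm2$ [21], and hence no nowhere zero normal field. By Corollary 3.1, it is a weak sharp efficient set for five smooth objectives. By Theorem 3.4(ii), it is not the set of weak sharp minima of any scalar $C^1$ program in $\mathbb R^4$ satisfying (CQ), however many constraints are used.

The topology of $Z$ also affects the efficient solutions at nearby levels. Let the *modulus* $\eta(x)$ be the supremum of the constants with which $x$ is a local weak sharp efficient solution, with $\eta(x)=0$ if there is none.

**Theorem 3.5** *Let $Z$ be a compact connected weak sharp efficient set of an unconstrained problem with $f\in C^r$, $r\ge2$. Let $c$ be its codimension, and let $L$ be a Lipschitz constant of $Df$ near $Z$. Exactly one of the following holds.*

(i) *Near $Z$ we have $f=\bar f\circ\sigma$, where $\sigma$ is a $C^r$ submersion into $\mathbb R^c$ with zero set $Z$, and $\bar f$ is a $C^r$ map having $0$ as a local sharp efficient solution.*

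(ii) *There are local efficient solutions $x_l\notin Z$ with $d(x_l,Z)\to0$ and*

$$\eta(x_l)\le L\,d(x_l,Z).$$

*In case* (i)*, the bundle $NZ$ is trivial and $\eta(\cdot)$ is bounded away from zero on a neighbourhood of $Z$. In particular,* (ii) *holds whenever $NZ$ is nontrivial.*

*Proof* We may assume $f=0$ on $Z$. By Theorem 3.1 and compactness, $\ker Df(z)=T_zZ$ on $Z$, and there is $\eta_0>0$ such that

$$\max_k\langle\nabla f_k(z),v\rangle\ge2\eta_0\|v\|,\qquad\forall z\in Z,\ v\in N_zZ.\tag{3.7}$$

Suppose (i) holds. The gradients of the components of $\sigma$ trivialize $NZ$. Sharpness makes $D\bar f(0)$ injective, so $Df$ has constant rank $c$ near $Z$. The level sets of $f$ near $Z$ are therefore submanifolds, and their normal spaces $(\ker Df(x))^\perp$ depend continuously on $x$. By (3.7) and Lemma 3.1, $\eta(x)\ge\eta_0$ near $Z$. Hence (ii) fails.

Now suppose (ii) fails. We prove (i) in three steps.

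*Step 1: a tube around $Z$.* For small $\rho>0$, the tube $U=\{x\mid d(x,Z)\le\rho\}$ is the disjoint union of the discs

$$D_z=\{z+v\mid v\in N_zZ,\ \|v\|\le\rho\},\qquad z\in Z.$$

The nearest point projection $\pi$ is $C^1$ near $U$, with $\ker D\pi(x)=N_{\pi(x)}Z$. Decrease $\rho$ so that $Df$ is $L$-Lipschitz on $U$, $L\rho\le\eta_0$, and

$$\eta(x)>L\,d(x,Z)\quad\text{for every local efficient solution }x\in U.\tag{3.8}$$

By (3.7), $Df(x)$ is injective on $N_{\pi(x)}Z$ for $x\in U$. The mean value theorem also gives

$$\max_k\{f_k(x')-f_k(x)\}\ge\eta_0\|x'-x\|,\qquad\forall x,x'\in D_z,\ z\in Z.\tag{3.9}$$

In particular, $\max_kf_k\ge\eta_0\,d(\cdot,Z)$ on $U$. So

$$V=\{x\in U\mid \max_kf_k(x)<\eta_0\rho\}$$

is an open neighbourhood of $Z$ contained in the interior of $U$.

*Step 2: the level set through any $x\in V$ meets every disc.* Let $x^*$ minimize $\sum_kf_k$ on the compact set $\{x'\in U\mid f(x')\le f(x)\}$, which lies in $V$. Put

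$$Y=U\cap f^{-1}(f(x^*)).$$

Then $Y$ is a compact subset of $V$, and all its points are local efficient solutions.

Let $x'\in Y$. By (3.8) and Theorem 3.1, $Y$ is a submanifold near $x'$ with tangent space $\ker Df(x')$. Moreover,

$$\|Df(x')v\|>L\,d(x',Z)\|v\|\quad\text{for all nonzero }v\perp\ker Df(x').$$

On $T_{\pi(x')}Z=\ker Df(\pi(x'))$, however, $\|Df(x')v\|\le L\,d(x',Z)\|v\|$. Thus $(\ker Df(x'))^\perp$ meets $T_{\pi(x')}Z$ only at $0$, and $\operatorname{rank}Df(x')\le c$.

Since $Df(x')$ is injective on $N_{\pi(x')}Z$, the rank equals $c$ and $T_{x'}Y\cap\ker D\pi(x')=\{0\}$. Hence $\pi|_Y:Y\to Z$ is a local diffeomorphism. Its image is open and compact, so it is all of the connected set $Z$.

In particular, some $x'\in Y$ lies in the same disc as $x$. Since $f(x')\le f(x)$, (3.9) forces $x'=x$. Therefore $x\in Y$. It follows that $\operatorname{rank}Df(x)=c$, and that the level set of $x$ meets every disc at a point of $V$.

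*Step 3: factorization.* Fix $\hat x\in Z$ and identify $N_{\hat x}Z$ isometrically with $\mathbb R^c$. Put $\bar f(v)=f(\hat x+v)$ for $\|v\|<\rho$. This map is an immersion. By (3.9), it is a $C^r$ embedding and has $0$ as a local sharp efficient solution.

By Step 2, its image contains $f(V)$. Thus $\sigma=\bar f^{-1}\circ f$ is a $C^r$ map of rank $c$ on $V$, with zero set $Z$. This proves (i). □

**Remark 3.4** The linear rate in (ii) cannot be improved, for any compact connected $C^\infty$ submanifold $Z$. Near $Z$, put $v(x)=x-\pi(x)$, $F=(v,\,v\pi^{\mathsf T})$ and $f=(F,-F)$. To extend $f$ to $\mathbb R^n$ without new zeros, take a cutoff function $0\le\beta\le1$ supported in the tube and equal to one near $Z$, and use the objectives $\beta f_k+1-\beta$.

Since $\|v(x)\|=d(x,Z)$, the set $Z$ is weak sharp efficient. For a direction $w$, write $v'=Dv(x)w$ and $\pi'=D\pi(x)w$. Then

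$$w=v'+\pi',\qquad DF(x)w=\big(v',\ v'\pi^{\mathsf T}+v\,\pi'^{\mathsf T}\big).$$

Hence $d(x,Z)\|w\|\le C\|DF(x)w\|$ for a constant $C$. Consequently, $\eta(x)$ is at least a fixed positive multiple of $d(x,Z)$ for all $x$ near $Z$.

The last example computes the number of objectives for a solution set familiar from low-rank matrix problems.

**Example 3.1** For $t\ge2$, let $Z=\{uu^{\mathsf T}\mid u\in\mathbb R^t,\ \|u\|=1\}$ be the set of rank-one orthogonal projectors. It lies in the space of symmetric matrices, of dimension $n=t(t+1)/2$. It is diffeomorphic to $\mathbb{RP}^d$ with $d=t-1$, and $n\ge2d+1$.

Let $2^b$ be the largest power of two dividing $t$, and suppose $b\le3$. Multiplication by the imaginary units of $\mathbb C$, $\mathbb H$ or $\mathbb O$ gives $2^b-1$ independent tangent fields, so $s(Z)\ge2^b-1$.

On the other hand, $w(TZ)=(1+\alpha)^t$, where $\alpha$ generates $H^1(Z;\mathbb Z_2)$ [17, §4]. Since $\binom t{2^b}$ is odd, $w_{t-2^b}(TZ)\ne0$. Hence $s(Z)=2^b-1$, and Corollary 3.1 gives

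$$m(Z)=n+2-2^b .$$

| $t$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| local count $n-d+1$ | 3 | 5 | 8 | 12 | 17 | 23 | 30 |
| exact number $m(Z)$ | 3 | 7 | 8 | 16 | 21 | 29 | 30 |

The equations $X^2=X$ and $\operatorname{tr}X=1$ define $Z$, and their linearizations define its tangent spaces. By Remark 3.1, these numbers are attained by polynomial objectives.

For $t=3,5,6,7$ the two rows differ, so $NZ$ is nontrivial. By Theorem 3.5, every unconstrained $C^2$ problem with this weak sharp efficient set has local efficient solutions approaching $Z$ whose moduli tend to zero.
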